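# Informational Herding and the Price of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-state informational herding model, a patient planner may want actions taken out of their natural order. Taxes and subsidies that depend only on the past and on one's own action cannot induce this. We determine the worst-case cost of that restriction over all signal distributions and payoffs.

Let $T=1/(1-\delta)$ for the discount factor $\delta$, and measure discounted losses relative to full information. In the worst case, laissez faire loses $T$ times as much as the planner. With at most $M$ actions, for any $M\ge3$, the worst-case factor for the best such transfers lies between $\sqrt T/4$ and $2+2\sqrt T$. With two actions, it equals one exactly when $\delta\le1/2$, and is asymptotic to $\sqrt{2T/(e\log T)}$ as $\delta\uparrow1$.

> By indirections find directions out.
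>
> — William Shakespeare, *Hamlet*, II.i

## 1. INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), privately informed individuals act in turn and see all earlier actions. Nobody is paid for what his action teaches his successors. The textbook remedy is Pigouvian: after each history, tax some actions and subsidize others. We call these *spot transfers*, since each account is settled before the next individual moves.

Smith and Sørensen (1996), henceforth SS, recast herding as a single person experimentation problem. This led them to a planner who sees only actions, but who dictates how each individual maps his signal into an action. They argued that spot transfers decentralize this planner's optimum.

**An Obstacle.** Spot transfers induce only *monotone* rules, in which higher signals lead to higher actions. Lemma A.1 of SS asserts that the planner wants no others. Its proof interchanges two misordered actions. But when one is rare and the other common, this can lower the current payoff.

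The published version, Smith, Sørensen, and Tian (2021), or SST, repairs the point. SST prove that optimal rules assign actions to intervals of signals, possibly in an unnatural order, and give a numerical example of a reversal. They show that the order is natural for small discount factors, with $\delta<1/2$ sufficing for two actions. To implement the optimum in general, they let transfers depend on a successor's action. This leaves the size of the problem open. If reversals gain little, then spot transfers are nearly optimal after all.

**A Square Root Law.** We study the worst-case ratio of the loss under the best spot transfers to the planner's loss. Without transfers, the corresponding ratio is the effective horizon $T$. We prove that *spot transfers always bring the ratio down to order $\sqrt T$, and that with three or more actions no better order can be guaranteed.* The upper bound holds for every signal distribution and finite menu, with a constant free of the menu size. The lower bound needs just three actions and binary signals.

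With two actions, we find the exact asymptotic worst case, $\sqrt{2T/(e\log T)}$. We also show that SST's cutoff of $1/2$ is sharp, and that with three actions no positive cutoff works for all payoffs. The models attaining our lower bounds vary with $\delta$.

**Other Remedies.** Rosenberg and Vieille (2019) ask when the expected number of mistakes is finite. For signals with regular tails, Arieli et al. (2025) show that mild condescension toward predecessors makes it so, while Brandl, Huang, and Jain (2026) study what disclosure and spot transfers can achieve. These remedies leave behavior monotone in the private signal, so our lower bounds apply to them too, whatever the budget. Our yardstick is in the spirit of the price of anarchy of Koutsoupias and Papadimitriou (1999). We know of no earlier bound on the welfare cost of monotonicity in this model.

**Overview.** Section 2 sets out the model, and section 3 explains the gain from reversal by an example. Section 4 gives the results. The longer proofs follow the conclusion.

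## 2. THE HERDING MODEL WITH TRANSFERS

**Information.** The state is $H$ or $L$. Individuals $n=1,2,\ldots$ receive conditionally i.i.d. signals. Passing to quantiles of the private belief, we take the signal $\sigma$ in $[0,1]$, with a nondecreasing density $f^H$ in state $H$ and density $f^L=2-f^H$ in state $L$. An atom of private beliefs becomes an interval where $f^H$ is constant. As in SS, the two distributions are mutually absolutely continuous, so $0<f^H<2$ on $(0,1)$.

**Rules and Losses.** Relative to the best action in each state, action $a\in\{1,\ldots,M\}$ loses $h_a$ in state $H$ and $\ell_a$ in state $L$, where $M\ge2$ and
$$h_1>\cdots>h_M=0,\qquad 0=\ell_1<\cdots<\ell_M .$$
A *rule* is a measurable map $\phi$ from signals to actions. It is *monotone* if it is nondecreasing, and is then described by *cuts* $s_1\le\cdots\le s_{M-1}$. A *policy* assigns a rule to each action history. Given $\delta\in(0,1)$ and *weights* $z=(x,y)\ge0$ on the states, its loss is
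$$x\,E_H\sum_{n\ge1}\delta^{n-1}h_{a_n}+y\,E_L\sum_{n\ge1}\delta^{n-1}\ell_{a_n}.$$
Positive weights can be absorbed into the payoffs, so every example below has a version with a flat prior. Throughout, $T=1/(1-\delta)$ and $\lambda=\log T$.

Let $V(z)$ be the least loss over all policies. This is the planner's problem of SS. Let $W(z)$ be the least loss over policies using only monotone rules.

**Transfers.** Under spot transfers, a selfish individual receives an amount $\tau_a$ for action $a$, which may depend on the whole past. He breaks ties as the planner asks. Transfers do not count in welfare.

**Lemma 1 (Spot Transfers)** *The least loss attainable by spot transfers is $W$.*

*Proof:* At posterior chance $r$ of $H$, action $a$ yields $\tau_a-rh_a-(1-r)\ell_a$. This has strictly increasing differences in $(a,r)$, so best replies are nondecreasing in the private belief. Any mixing at an atom can be arranged monotonically in $\sigma$. Conversely, as in SS, choose each $\tau_{t+1}-\tau_t$ to make signal $s_t$ indifferent between $t$ and $t+1$. This induces the cuts $s_t$. $\square$

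A lottery over monotone policies also loses at least $W$. Hence randomizing the transfers, or hiding part of the history, does not help. Define the *price of decentralization*
$$\rho_M(\delta)=\sup W(z)/V(z),$$
where the supremum is over signal distributions, positive weights, and menus of at most $M$ actions.

**The Recursion.** A rule $\phi$ splits $z$ into the weights $z_a=(xP_H(\phi=a),\,yP_L(\phi=a))$, at current cost $c(z,\phi)=\sum_a z_a\cdot(h_a,\ell_a)$. The Bellman equation is
$$V(z)=\inf_\phi\Big\{c(z,\phi)+\delta\sum_aV(z_a)\Big\},\tag{1}$$
and likewise for $W$ with $\phi$ monotone. Both functions are infima of linear functions with bounded nonnegative coefficients. So they are continuous, concave, nondecreasing, and homogeneous of degree one. Both vanish on the axes.

When private beliefs take finitely many values, call a rule *pure* if it splits no atom.

**Lemma 2 (Verification)**

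*(a) Suppose private beliefs take finitely many values. Then $W$ is attained with pure monotone rules. Also $U\le W$ for every concave $U$, homogeneous of degree one and bounded on $x+y=1$, such that $U(z)\le c(z,\phi)+\delta\sum_aU(z_a)$ for all $z$ and all pure monotone $\phi$.*

*(b) The inequality $\rho_M(\delta)\ge W(z)/V(z)$ remains true for signals that may reveal the state, provided $V(z)>0$.*

*Proof:* (a) The action probabilities of a monotone rule are a mixture of those of pure monotone rules. By concavity, only the latter need checking. Iterating the inequality gives $U\le W$. This argument also applies to revealing signals.

(b) Replace $f^H$ by $(1-\varepsilon)f^H+\varepsilon f^L$, and symmetrically for $f^L$. Private beliefs are now bounded away from 0 and 1. The loss of any policy changes by at most a constant times $\varepsilon\sum_n n\delta^{n-1}$. Let $\varepsilon\to0$. $\square$

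## 3. THE GAIN FROM REVERSAL

With two actions we always normalize $h_1=\ell_2=1$. Suppose that *good news* arrives with chance $p$ in state $H$ and never in state $L$. Otherwise there is *no news*. Put
$$d=1-\delta+\delta p,\qquad m=(1-p)/d .$$
Thus $m=(1-p)(1+\delta m)\le T$ is the expected discounted number of individuals in state $H$ who precede the first good news. We claim that
$$W(x,y)=\min\{Ty,\;mx\}.\tag{2}$$
Herding on action 2 loses $Ty$, while taking action 1 until good news arrives loses $mx$. For the converse, apply Lemma 2(a) to the right side of (2). The two constant rules clearly pass the test. The separating rule yields $(1-p)x+\delta\min\{Ty,m(1-p)x\}$. This equals $mx$ if the second term is the minimum. Otherwise $y\le(1-p)x$, and it is at least $Ty$.

Now let $z=(1,m/T)$. By (2), *no spot transfers improve on an immediate herd on action 2*, which loses $m$. To learn anything, society must ask the many who have no news to take the costly action 1.

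The planner can instead ask the rare individual with *good* news to take action 1. He errs knowingly, but nobody errs after him. Let $p=\sqrt{\lambda/T}$, use this reversed rule for $n=\lceil\lambda/(2p)\rceil$ periods, and then, absent good news, use the separating monotone rule. As $T\to\infty$,
$$V\le1+\frac{nm}T+(1-p)^nm\le\frac32+o(1),\qquad\text{while}\qquad W=m\sim\sqrt{T/\lambda}.$$
So spot transfers capture none of the value of information, and the planner almost all of it.

The same signals settle the laissez faire benchmark.

**Lemma 3 (Laissez Faire)** *Without transfers, the supremum of the ratio of the equilibrium loss to $V$ is $T$.*

*Proof:* The first selfish individual loses at most $V$. Each successor can ignore history, and so loses no more than the first. For the converse, take $z=(1,y)$ with $y<1-p$ above. Everyone strictly prefers action 2, also after the perturbation in Lemma 2(b). The ratio is at least $Ty/m$, which tends to $Td$ as $y\uparrow1-p$. Let $p\uparrow1$. $\square$

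## 4. THE PRICE OF DECENTRALIZATION

### 4.1 Arbitrary Menus

**Proposition 1 (Square Root Law)** *For all $\delta\in(0,1)$:*

- *$\rho_M(\delta)\le2+2\sqrt{T}$ for every $M\ge2$.*
- *$\rho_M(\delta)\ge\sqrt T/4$ and $\rho_M(\delta)>1$ for every $M\ge3$.*

*Proof:* The upper bound is in appendix A.2. It rests on showing that two monotone rules together convey almost all the information in the planner's rule, at about $\sqrt T$ times its current cost.

For the lower bound, let good news have chance $p<1/2$ in state $H$ and a tiny chance $q$ in state $L$. With $d$ and $m$ as in section 3, take weights $(1,1)$ and
$$(h_1,h_2,h_3)=(1+b,\,b,\,0),\qquad(\ell_1,\ell_2,\ell_3)=(0,\,q,\,q^{-3/2}),\qquad b=\frac{(1-p)d}{(T-1)p^2}.$$
Action 3 is thus affordable only after two pieces of good news. Since $Td=1+(T-1)p$ and $T-m=Tp/d$, this choice of $b$ gives
$$Tb=(b+1-p+\delta pbm)/d.\tag{3}$$
Let $j$ count the pieces of good news revealed so far.

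*The planner.* While $j\le1$, prescribe action 2 on no news. On good news, prescribe action 1 if $j=0$ and action 3 if $j=1$. Once $j=2$, herd on action 3. The loss in state $L$ is at most $Tq+q^{1/2}\sum_n n^2\delta^{n-1}$, which vanishes with $q$. The loss in state $H$ is $bm$ from $j=1$. So from $j=0$ it is
$$(b+p+\delta pbm)/d=Tb-(1-2p)/d .$$

*Spot transfers.* Take an optimal policy of pure monotone rules. Each rule is constant or reveals the signal. Fix $n$. For small $q$, any possible history of length below $n$ has chance at least $q^j/2$ in state $L$. Using action 3 after such a history when $j=0$, or on no news when $j=1$, therefore loses at least $\delta^nq^{-1/2}/2$. As $W\le T(b+q)$, neither happens for small $q$.

Put $\psi_0=Tb$, $\psi_1=bm$, and $\psi_j=0$ for $j\ge2$. In state $H$, for every remaining rule, the expected current loss plus $\delta$ times the expected next value of $\psi$ is at least $\psi_j$:

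- A constant rule at $j\le1$ gives at least $b+\delta\psi_j\ge\psi_j$.
- A revealing rule at $j=1$ gives at least $(1-p)(b+\delta bm)=bm$.
- The only revealing rule at $j=0$ takes action 1 on no news and action 2 on good news. It gives exactly $Tb$, by (3).

Hence $W\ge(1-\delta^n)Tb$ for small $q$. Letting $q\to0$ and then $n\to\infty$,
$$\frac1{\rho_3(\delta)}\le1-\frac{1-2p}{1-p}\cdot\frac{T(T-1)p^2}{(1+(T-1)p)^2}\le\frac p{1-p}+\frac2{1+(T-1)p}.$$
The middle expression is below 1. If $T\ge16$, then $p=T^{-1/2}$ makes the last expression at most $4/\sqrt T$. If $T<16$, the bound $\sqrt T/4$ is trivial. $\square$

### 4.2 Two Actions

With only two actions, a large ratio requires lopsided stakes, of roughly $\sqrt T$ to one. The planner must then accumulate a log likelihood ratio of about $\lambda/2$ before abandoning the favored action. This delay costs him a logarithm.

**Proposition 2 (Two Actions)** *As $\delta\uparrow1$,*
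$$\rho_2(\delta)\sim\sqrt{\frac{2T}{e\log T}} .$$
*Signals with three values suffice to approach this bound.*

The proof is in appendices A.3 and A.4. The extremal example adds weak good news to the conclusive good news of section 3. The factor $e$ comes from an optimal stopping problem, through the inequality $1+\log v\le2\sqrt{v/e}$.

### 4.3 Exact Decentralization

**Proposition 3 (Critical Patience)** *Let $\delta\in(0,1)$. Spot transfers attain the planner's optimum in every model with at most $M$ actions if and only if $M=2$ and $\delta\le1/2$.*

*Proof:* Proposition 1 covers $M\ge3$. Sufficiency, essentially due to SST, is part of Lemma A.1. So let $M=2$ and $T>2$, and take the example of section 3 at $z=(1,m/T)$. Reversing for one period and then separating monotonically loses $p+m/T+\delta(1-p)m$. This falls short of $W=m$ by
$$1-2p-\frac mT=\frac{Tp}{1+(T-1)p}-2p,$$
which is positive for small $p$. Apply Lemma 2(b). $\square$

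## 5. CONCLUSION

An action in a herding model is both a decision and a message. The planner would like to attach costly actions to rare messages, whatever they say. Spot transfers force low actions to carry bad news. In the worst case, this restriction multiplies losses by the square root of the horizon, less a logarithmic factor when there are two actions. Payments that await later actions, like those of SST, can therefore matter greatly.

Three limits should be noted. Our lower bounds are worst cases, and say nothing about a fixed model as $\delta\uparrow1$. With three or more actions, we have found the order of growth but not the constant. Finally, the upper bounds use the ordering of signals by likelihood ratio, and so are confined to two states.

## A. APPENDIX

### A.1 Preliminary

An *interval rule* uses each action on a single, possibly empty, interval. The next lemma is the index argument of SST, included for completeness.

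**Lemma A.1 (Interval Rules)** *At every $z$, an interval rule attains the infimum in (1). If $M=2$ and $\delta\le1/2$, a monotone rule does, so that $V=W$.*

*Proof:* Take any rule, even a randomized one. For each $a$, choose $g_a=(g_a^H,g_a^L)$ in the closure of the set of loss vectors of policies, with $V(z_a)=g_a\cdot z_a$. Then $V(z')\le g_a\cdot z'$ for all $z'$. Reassign each $\sigma$ to the lowest action minimizing
$$xf^H(\sigma)(h_a+\delta g_a^H)+yf^L(\sigma)(\ell_a+\delta g_a^L).$$
This does not raise the objective in (1). The indices are affine in $f^H(\sigma)$, so the new rule is an interval rule. Among interval rules, a minimum exists by compactness.

If $M=2$, then $g_a\in[0,T]^2$. When $\delta\le1/2$, we have $\delta T\le1$, and so the index of action 1 minus that of action 2 is nondecreasing in $\sigma$. $\square$

For a cut $s$, put $\alpha(s)=P_H(\sigma<s)$ and $\beta(s)=P_L(\sigma\ge s)$. By the Neyman–Pearson lemma, every set $E$ of signals has a cut $s(E)$ with
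$$\alpha(s(E))=P_H(E),\qquad\beta(s(E))\le P_L(E^c).\tag{A-1}$$
Fix $z$. A finite set $S$ of cuts divides $[0,1]$ into intervals $I$. Let $\Phi(S)=\sum_IW(xP_H(I),yP_L(I))$.

**Lemma A.2 (Value of Cuts)** *For some measure $\nu$ on $(0,1)$,*
$$\Phi(S)=\int\min_{s\in S\cup\{0,1\}}\big[(1-\pi)x\alpha(s)+\pi y\beta(s)\big]\,\nu(d\pi).\tag{A-2}$$
*In particular, $\Phi(S)+\Phi(S')\le W(z)+\Phi(S\cup S')$.*

*Proof:* A continuous concave function on $[0,1]$ that vanishes at both ends is an integral of tent functions against minus its second derivative. By homogeneity,
$$W(x,y)=\int\min\{(1-\pi)x,\pi y\}\,\nu(d\pi).$$
Since $P_H(I)/P_L(I)$ rises from left to right, the first argument is the smaller one on an initial run of intervals. This gives (A-2). The integrand for $S\cup S'$ is the lesser of those for $S$ and $S'$. The greater is at most the integrand for $\Phi(\emptyset)=W(z)$. $\square$

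### A.2 Proof of Proposition 1: The Upper Bound

Fix $z$ and an optimal interval rule $\phi$, with current cost $c$ and set of interval endpoints $C$. Put $A_t=P_H(\phi\le t)$ and $B_t=P_L(\phi>t)$ for $t=0,\ldots,M$. Then
$$c=\sum_{t=1}^{M-1}\big[x(h_t-h_{t+1})A_t+y(\ell_{t+1}-\ell_t)B_t\big].\tag{A-3}$$
The same formula gives the cost of a monotone rule, with $\alpha(s_t),\beta(s_t)$ in place of $A_t,B_t$.

Fix $\varepsilon>0$ and let $K=1+1/\varepsilon$. Say that a set $E$ *covers* a cut $v$ if
$$P_H(E)\le(1+\varepsilon)\alpha(v)\quad\text{and}\quad P_L(E^c)\le(1+\varepsilon)\beta(v).$$
A cut $s$ covers $v$ if $[0,s)$ does. By (A-1), if $E$ covers $v$, then so does $s(E)$. This is the approximate Pareto dominance of Papadimitriou and Yannakakis (2000).

Our first monotone rule has cuts $s_t=s(\{\phi\le t\})$, forming a set $S$. By (A-3), it costs at most $c$.

Let $C'$ consist of the cuts in $C$ covered by none of the sets $\{\phi\le t\}$, $0\le t\le M$. Let $u_1<\cdots<u_n$ be a collection of cuts *of least cardinality* such that each member of $C'$ is covered by one of them. Each $u_i$ covers some member of $C'$, and so lies in $(0,1)$. Define
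$$t_i^-=\min\{t:KA_t\ge\alpha(u_i)\}\ge1,\qquad t_i^+=\max\{t:KB_t\ge\beta(u_i)\}\le M-1 .$$

**Claim A.1 (Enough Actions)** *If $i\le j$, then $t_j^+-t_i^-\ge j-i$.*

*Proof:* Write $a=t_i^-$ and $a'=t_j^++1$. Let $v\in C'$ be covered by one of $u_i,\ldots,u_j$. Then $\alpha(u_i)\le(1+\varepsilon)\alpha(v)$ and $\beta(u_j)\le(1+\varepsilon)\beta(v)$. Therefore
$$A_{a-1}<\alpha(u_i)/K\le\varepsilon\alpha(v),\qquad B_{a'}<\beta(u_j)/K\le\varepsilon\beta(v).$$
It follows that $v$ is covered by
$$E_v=\{\phi<a\}\cup\big([0,v)\cap\{\phi\le a'\}\big).$$
Up to a null set, $E_v$ is the union of $\{\phi<a\}$ and those intervals of the actions $a,\ldots,a'$ that lie left of $v$. If it included none or all of these intervals, it would have the form $\{\phi\le t\}$, contradicting $v\in C'$. So $a'>a$, and $E_v$ takes at most $a'-a$ values as $v$ varies.

The cuts $s(E_v)$ can replace $u_i,\ldots,u_j$ in the collection. Minimality gives $j-i+1\le a'-a$. $\square$

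**Claim A.2 (A Second Rule)** *Some monotone rule costs at most $Kc$, and has a set of cuts $S'$ containing every $u_i$.*

*Proof:* Put $t_i=\max_{k\le i}(t_k^-+i-k)$. These integers strictly increase, and $t_i^-\le t_i\le t_i^+$ by Claim A.1. Let $s'_{t_i}=u_i$, and $s'_t=s_t$ for the other $t$. Then for $t=1,\ldots,M-1$,
$$\alpha(s'_t)\le KA_t,\qquad\beta(s'_t)\le KB_t .$$
Sorting these cuts preserves both inequalities. Indeed, the $t$-th smallest lies between $\min_{k\ge t}s'_k$ and $\max_{k\le t}s'_k$, while $A_t$ rises and $B_t$ falls in $t$. Now use (A-3). $\square$

Every cut in $C$ is covered by one in $S\cup S'\cup\{0,1\}$. So (A-2) gives $\Phi(S\cup S')\le(1+\varepsilon)\Phi(C)$. Next, add the Bellman inequalities $W(z)\le c+\delta\Phi(S)$ and $W(z)\le Kc+\delta\Phi(S')$. By Lemma A.2 and $\delta W(z)\le W(z)$,
$$W(z)\le(1+K)c+\delta(1+\varepsilon)\Phi(C).$$
Repeating the action just taken forever shows that $\Phi(C)\le Tc$. With $\varepsilon=T^{-1/2}$ and $R=2+2\sqrt T$, we obtain $W(z)\le Rc+\delta\sum_aW(z_a)$.

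Since $\phi$ is optimal, $(W-RV)(z)\le\delta\sum_a(W-RV)(z_a)$. As $\sum_az_a=z$, the maximum of $W-RV$ on $x+y=1$ is at most $\delta$ times itself. Hence $W\le RV$. $\square$

### A.3 Proof of Proposition 2: The Lower Bound

All limits are as $T\to\infty$. Set
$$\kappa=\sqrt{\frac{e\lambda}{2T}},\quad y_0=\frac e{T\kappa}=\frac{2\kappa}\lambda,\quad\theta=\lambda^{-1/4},\quad r=\frac{2\kappa}{\theta^2},\quad p=\kappa\theta^2 .$$
There are three signal values, listed in increasing order for large $T$:

| | No news | Weak news | Conclusive news |
|---|---|---|---|
| State $H$ | $1-r$ | $r-p$ | $p$ |
| State $L$ | $1-r(1-\theta)$ | $r(1-\theta)$ | $0$ |

By Lemma 2(b), the next two claims give $\rho_2\ge(1-o(1))/\kappa$, as required.

**Claim A.3 (Transfers)** $W(1,y_0)\ge(2-o(1))/\kappa$.

*Proof:* Fix a small $\gamma>0$. Define $F$ by $F(0)=0$ and $F'(v)=\min\{1,(1/v-\gamma)^+\}$. Then $F$ is bounded, nondecreasing, and concave, with $F(v)\le v$ and $F(e)\ge2-e\gamma$. Its derivative is Lipschitz, with $-F''(v)\le v^{-2}$ a.e. We apply Lemma 2(a) to
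$$U(x,y)=(1-\gamma)\frac x\kappa F\Big(\frac{T\kappa y}x\Big),\qquad U(0,y)=0.$$
We have $(1-\delta)U\le y$. Since $T\kappa\to\infty$, also $(1-\delta)U\le o(1)x$, uniformly in $z$. This handles both constant rules.

The other two pure monotone rules each cost at least $(1-r)x$. So for large $T$, it suffices to show for each that
$$U(z)-\sum_aU(z_a)\le(1-\gamma+o(1))x.$$

If action 2 is taken only on conclusive news, then $U(z_1)\ge(1-p)U(z)$. The left side is thus at most $pU(z)=O(\theta^2)x$.

If action 2 is taken on weak or conclusive news, let $\Lambda$ be the likelihood ratio of $L$ to $H$ of the action. Then $\Lambda\ge1-\theta$, and in state $H$ it has mean 1 and variance $r\theta^2/(1-r)=2\kappa/(1-r)$. By Taylor's theorem,
$$F(v)-E_HF(v\Lambda)\le\frac{\kappa}{(1-\theta)^2(1-r)}\quad\text{for all }v,$$
which gives the inequality.

Hence $W(1,y_0)\ge(1-\gamma)(2-e\gamma)/\kappa$ for large $T$. Let $\gamma\to0$. $\square$

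**Claim A.4 (The Planner)** $V(1,y_0)\le2+o(1)$.

*Proof:* Use the following policy. Whenever state $H$ is revealed, herd on action 2.

*Phase 1.* For $n=\lceil2(\log\lambda)/p\rceil$ periods, take action 1 only on conclusive news. This loses at most 1 in state $H$. The weighted loss in state $L$ is at most $ny_0=O(\lambda^{-1/2}\log\lambda)$. In state $H$, phase 2 is reached with chance at most $\lambda^{-2}$.

*Phase 2.* Take action 1 exactly on weak or conclusive news. Stop when the log likelihood ratio of $L$ to $H$ accumulated in this phase leaves $(-\lambda,\lambda/2)$. Its steps are $o(1)$, with mean asymptotic to $r\theta^2/2=\kappa$ in state $L$ and to $-\kappa$ in state $H$. By Wald's identity, the expected duration is at most $(1+o(1))\lambda/(2\kappa)$ in state $L$, and $O(\lambda/\kappa)$ in state $H$. So this phase loses at most
$$(1+o(1))\frac{y_0\lambda}{2\kappa}+O\Big(\lambda^{-2}\,\frac{r\lambda}\kappa\Big)=1+o(1).$$

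*Phase 3.* After a lower exit, herd on action 2. That exit has chance at most $e^{-\lambda}=1/T$ in state $L$, so this loses at most $y_0=o(1)$. After an upper exit, take action 1 until conclusive news arrives. That exit has chance at most $\lambda^{-2}e^{-\lambda/2}$ in state $H$, so this loses at most $\lambda^{-2}T^{-1/2}/p=o(1)$. $\square$

### A.4 Proof of Proposition 2: The Upper Bound

Describe a rule by the chances $(p,q)$ of action 1 in states $H$ and $L$. Call it *upright* if $p\le q$, and *reversed* otherwise. The *flip* of a reversed rule interchanges the two actions. It is upright and conveys the same information.

Any upright rule obeys
$$W(z)\le c(z,\phi)+\delta\sum_aW(z_a).\tag{A-4}$$
Indeed, the proof of Lemma A.2 shows that $\sum_aW(z_a)$ is given by (A-2) for a single cut, with $(p,1-q)$ in place of $(\alpha,\beta)$. So the monotone rule with cut $s(\{\phi=1\})$ has weakly lower current and future losses. By iteration, every policy of upright rules loses at least $W$.

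Take any sequence of models with $T\to\infty$, and let $R=\sup_zW(z)/V(z)$ in each. We may assume
$$R-3\ge\tfrac12\sqrt{T/\lambda},$$
since the other models satisfy the desired bound for large $T$. All inequalities below are for large $T$.

In each model the supremum is attained. To see this, let $\Lambda_n>0$ be the likelihood ratio of $H$ to $L$ of the first $n$ signals. Since public signals could only help the planner,
$$\sum_n\delta^{n-1}E_L\min\{\Lambda_n,y\}\le V(1,y)\le W(1,y)\le Ty.$$
So $W/V\to1$ as $y/x\to0$, and symmetrically as $x/y\to0$. Relabeling the states if need be, let $R$ be attained at $z=(1,y)$ with $0<y\le1$. Write $w=W(1,y)$.

**Claim A.5 (Scale)** *We have*
$$\tfrac12\sqrt{T/\lambda}+2\le w\le Ty\le2\sqrt{\lambda T}.$$
*Consequently $Ty\le4\lambda w$ and $V(1,y)\le4\lambda$.*

*Proof:* Let $(p,q)$ be the planner's optimal rule at $z$, with cost $c=p+y(1-q)>0$. Since $W\le RV$, with equality at $z$,
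$$G:=w-\delta\sum_aW(z_a)\ge Rc.$$
By (A-4), the rule is reversed. Hence $c\ge p+y(1-p)\ge\max\{p,y\}$. Applying (A-4) to its flip gives $G\le1-p+yq\le1$. So $y\le1/R$.

Also $W(z_2)\ge(1-p)w$ and $w\le Ty$. Thus $G\le(1-\delta+\delta p)w\le y+pw\le c(1+w)$, and so $w\ge R-1$. The rest follows from the assumed bound on $R$ and from $V(1,y)=w/R$. $\square$

The next two claims say that no rule is very informative, as otherwise transfers would lose less than $w$. Put $\zeta=2\lambda^{3/2}/\sqrt T$. The squared Hellinger distance of a rule is
$$\eta=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ \ge\ \tfrac12(\sqrt p-\sqrt q)^2 .$$

**Claim A.6 (Crude Speed Limit)** *Upright rules have $\eta\le\zeta(p+y)$. All rules have*
$$\eta\le2\zeta,\qquad|p-q|\le4\sqrt\zeta,\qquad q\le3p+16\lambda^2/T .$$

*Proof:* Use an upright rule with $\eta>0$ for $n=\lceil\lambda/\eta\rceil$ periods, and then herd on the better action. Bounding a minimum by a geometric mean, history by history,
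$$w\le n(p+y)+T\sqrt y\,(1-\eta)^n\le\lambda(p+y)/\eta+2 .$$
Claim A.5 now gives $\eta\le\zeta(p+y)$. Flipping gives $\eta\le2\zeta$ for all rules, and hence the bound on $|p-q|$. The last bound is trivial for reversed rules. For upright ones, $q\le2p+2(\sqrt q-\sqrt p)^2\le2p+4\zeta(p+y)$. $\square$

Call a rule *ordinary* if it is reversed and $p\le\lambda^{-2}$. Let $X$ denote the log likelihood ratio of $L$ to $H$ of the action taken. For ordinary rules, $X\le u:=-\log(1-\lambda^{-2})=o(1)$.

**Claim A.7 (Sharp Speed Limit)** *Every ordinary rule has*
$$E_LX\le\kappa^*:=\frac{e^u}{(1-4/\lambda)^2}\cdot\frac{4Ty}{ew^2},\qquad E_LX^2\le3\kappa^* .$$

*Proof:* Let $S_n$ be the random walk with steps $X$, and $\kappa=E_LX>0$. We evaluate a one-sided sequential test by ladder variables, as in Lorden (1977).

Let $\tau_-$ and $\tau_+$ be the first times $n\ge1$ with $S_n<0$ and $S_n\ge0$, respectively. Random walk duality (Feller 1971, XII.2) says that $E\tau_-=1/P(\tau_+=\infty)$ and $E\tau_+=1/P(\tau_-=\infty)$. Since $0\le S_{\tau_+}\le u$, a change of measure and Wald's identity give
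$$P_H(\tau_+=\infty)=E_L\big[1-e^{-S_{\tau_+}}\big]\ge e^{-u}\kappa\,E_L\tau_+ .$$
Therefore
$$b:=\frac{E_H\tau_-}{P_L(\tau_-=\infty)}=\frac{E_L\tau_+}{P_H(\tau_+=\infty)}\le\frac{e^u}\kappa .$$

Put $K=Ty$, and first suppose $K\ge b$. Use the flip of the rule until the first time $\tau$ with $e^{-S_\tau}>K/b$, and then herd on action 2. The flip takes action 2 with chance $q$ in state $L$. So
$$w\le E_H\tau+KP_L(\tau<\infty)+Kq.$$
Let $Z=\sup_{n\ge0}e^{-S_n}$, and let $0=n_0<n_1<\cdots$ be the times of strict record minima of $S$. Then
$$E_H\tau=E_H\tau_-\sum_kP_H(n_k<\tau)=E_H\tau_-\sum_kE_L\big[e^{-S_{n_k}};\,n_k<\tau\big]=b\,E_L[Z;\,Z\le K/b].$$
The last step holds because, in state $L$, each record is the final one with conditional chance $P_L(\tau_-=\infty)$.

Now $\tau<\infty$ exactly when $Z>K/b$. Also $P_L(Z>v)\le1/v$, as $e^{-S_n}$ is a martingale in state $L$. Hence
$$w-Kq\le E_L\min\{bZ,K\}\le b\,(1+\log(K/b))\le2\sqrt{Kb/e}.$$
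If $K<b$, the outer inequality still holds, since $w\le K$. By Claim A.5, $Kq\le4w/\lambda$. Rearranging gives $\kappa\le\kappa^*$.

Finally, $\kappa=E_L[e^{-X}-1+X]\ge e^{-u}E_LX^2/2$, which bounds the second moment. $\square$

Now follow an optimal policy of the planner from $(1,y)$. Write $V(1,y)=N_H+yN_L$, where $N_H$ and $N_L$ are the expected discounted numbers of mistakes in the two states. Define
$$\bar n=\lfloor\lambda^2\sqrt T\rfloor,\qquad N=\frac{e\lambda w^2}{8Ty}.$$
Then $\delta^{\bar n}\to1$ and $\kappa^*N\sim\lambda/2$. By Claim A.5,
$$N_H\le4\lambda,\qquad N_L\le8\lambda^{3/2}\sqrt T,\qquad\tfrac1{24}\sqrt{T/\lambda}\le N\le\bar n .$$

**Claim A.8 (Mistakes in State $H$)** $N_H\ge1-o(1)$.

*Proof:* Let $(p_k,q_k)$, $k\le\bar n$, be the rules used while only action 2 has occurred. Then
$$\prod_k(1-q_k)\le N_L/(\bar n\delta^{\bar n})\to0.$$
Suppose that $\prod_k(1-p_k)\ge\gamma>0$ along a subsequence. Then $p_k\le1-\gamma$ and $\sum_kp_k\le\log(1/\gamma)$. By Claim A.6, $q_k\le1-\gamma/2$ and $\sum_kq_k$ is bounded. So $\prod_k(1-q_k)$ stays away from zero, a contradiction. Thus, in state $H$, action 1 occurs by time $\bar n$ with chance tending to one. $\square$

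**Claim A.9 (Mistakes in State $L$)** $N_L\ge(1-o(1))N$.

*Proof:* Let $p_k,q_k,\eta_k,X_k$ now refer to period $k$ of the realized history, and put $S_n=\sum_{k\le n}X_k$. Fix $\gamma\in(0,1)$. Let $\tau$ be the earlier of $\lfloor(1-\gamma)N\rfloor$ and the first time that $S_n\ge\lambda/2-6\log\lambda$.

A history preceding a period $k\le\tau$ is at most $\sqrt T\lambda^{-6}$ times as likely in state $L$ as in state $H$. Therefore
$$E_L\sum_{k\le\tau}p_k\le\sqrt T\lambda^{-6}\delta^{-\bar n}N_H\le8\sqrt T\lambda^{-5}.\tag{A-5}$$
Split the periods $k\le\tau$ into those with ordinary rules and the remaining *exceptional* ones. This classification is predictable. All probabilities below are in state $L$.

In an exceptional period, the rule is upright or $p_k>\lambda^{-2}$. Either way, Claim A.6 gives $\eta_k\le\zeta(2\lambda^2p_k+y)$. By (A-5), the sum of $\eta_k$ over these periods has expectation at most $32\lambda^{-3/2}+\zeta\bar ny\to0$.

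The variable $Y_k=1-e^{-X_k/2}$ has conditional mean $\eta_k$ and conditional second moment $2\eta_k$. So the exceptional sums of $\eta_k$, of $Y_k^2$, and of the martingale differences $Y_k-\eta_k$ all vanish in probability. Moreover, $X_k\le2Y_k+2Y_k^2$ when $|Y_k|\le1/2$. Hence exceptional periods contribute at most 1 to $S_\tau$, with chance tending to one.

In ordinary periods, by Claim A.7, the conditional means of $X_k$ sum to at most $(1-\gamma)N\kappa^*\sim(1-\gamma)\lambda/2$. The sum of the deviations from these means has variance at most $3N\kappa^*=O(\lambda)$.

By Chebyshev's inequality, with chance tending to one, $S_\tau<\lambda/2-6\log\lambda$, and so $\tau=\lfloor(1-\gamma)N\rfloor$. By (A-5) and Claim A.6, the expected number of correct actions up to time $\tau$ is
$$E_L\sum_{k\le\tau}q_k\le24\sqrt T\lambda^{-5}+o(1)=o(N).$$
Thus $N_L\ge\delta^{\bar n}(1-\gamma-o(1))N$. Let $\gamma\to0$. $\square$

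By Claims A.8 and A.9, and the inequality of arithmetic and geometric means,
$$\frac wR=V(1,y)\ge(1-o(1))\Big(1+\frac{e\lambda w^2}{8T}\Big)\ge(1-o(1))\,w\sqrt{\frac{e\lambda}{2T}} .$$
So $R\le(1+o(1))\sqrt{2T/(e\lambda)}$. As the sequence of models was arbitrary, Proposition 2 follows. $\square$
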